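# Fourier Analysis on the Permutahedron in Almost-Linear Time: A Polynomial Eigenbasis for Ranked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tallies of a ranked election with $n$ candidates form a signal on the permutahedron, a graph with $N=n!$ vertices. The fast Fourier transform on the symmetric group only block-diagonalizes the Laplacian of this graph, leaving dense eigenvector matrices of order up to $N^{1/2-o(1)}$. We construct an explicit orthonormal eigenbasis for which each of these matrices is the product of a small linear circuit and a multivariate Vandermonde matrix. A block of order $d$ can then be applied to a single vector, with $b$ bits of accuracy, in $bdN^{o(1)}$ bit operations. As a result, the graph Fourier transform and its inverse cost $bN^{1+o(1)}$ bit operations, which is optimal up to the $o(1)$. A randomized algorithm performs the one-time setup, including the computation of all eigenvalues, within the same bound.

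## 1 Introduction

When voters rank $n$ candidates, the tallies form a function $f$ on the symmetric group $\mathbb S_n$. Chen, DeJong, Halverson and Shuman [1] argue that its natural domain is the *permutahedron* $\mathbb P_n$, in which $\sigma$ is joined to $\sigma s_i$ for each adjacent transposition $s_i$. On election and preference data, they show that Laplacian eigenvectors lying in a single isotypic component detect popular candidates, polarizing candidates, and groups of candidates who are ranked together.

On a cycle, Fourier analysis offers (i) a distinguished eigenbasis, (ii) a formula for it, and (iii) an algorithm that expands a signal in it in almost-linear time. All three are identified in [1] as missing on $\mathbb P_n$. Eigenvalues repeat even within one irreducible representation, formulas are available only for hook shapes [2], and the numerically computed eigenvectors are stored and applied as dense arrays.

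We make four contributions. First, for each shape $\gamma\vdash n$ we give $n$ polynomial equations and one vector of polynomials. The values of this vector at the solutions form an orthogonal eigenbasis of the $d_\gamma$-dimensional irreducible module (Thm. 1). Second, we convert any vector in that module, using $2^{O(n)}d_\gamma$ operations, into a polynomial whose values at the solutions are its spectral coefficients (Thm. 2). Third, we deduce our main result: the eigenvector matrix of shape $\gamma$ can be applied in time $d_\gamma N^{o(1)}$ per bit of accuracy, and **the graph Fourier transform on $\mathbb P_n$ and its inverse take time $N^{1+o(1)}$ per bit** (Thm. 3). The tight frame coefficients of [1] can also be computed in time almost linear in their number. Fourth, we show that the data-independent setup takes almost-linear time as well (Thm. 4).

Throughout, $N=n!$, so that $2^{O(n)}=N^{o(1)}$. All estimates are uniform in $\gamma$, and bit operations are counted on a random access machine.

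## 2 Related Work

### 2.1 The Group Fourier Transform Approach

We realize the irreducible module $V_\gamma$ in Young's seminormal form. Its basis is indexed by standard tableaux $S$, and
$$s_i\mathbf e_S=k^{-1}\mathbf e_S+(1+k^{-1})\mathbf e_{s_iS}. \tag{1}$$
Here $k$ is the content of $i+1$ minus the content of $i$, and $\mathbf e_{s_iS}=0$ if $s_iS$ is not standard. Applying $s_i$ therefore costs $O(d_\gamma)$ operations. The basis is orthogonal for the invariant inner product, and its squared lengths are explicit rationals of $\mathrm{poly}(n)$ bits.

Let $\rho_\gamma$ be the representation in the normalized basis. The FFT of Clausen and Baum [3] computes all the matrices $\hat f(\gamma)=\sum_\sigma f(\sigma)\rho_\gamma(\sigma)$ by a linear circuit of size $O(n^3N)$ and depth $\mathrm{poly}(n)$, built from the matrices of the $s_i$.

*What remains to be done after this FFT?* Put $L=\sum_{i<n}(1-s_i)$, and let $\mathbf U_\gamma$ be an orthogonal matrix whose columns are eigenvectors of $\rho_\gamma(L)$. The entries of $\sqrt{d_\gamma/N}\,\rho_\gamma(\sigma)\mathbf U_\gamma$, viewed as functions of $\sigma$, form an orthonormal Laplacian eigenbasis of $\mathbb P_n$ (see [4, Prop. 2.5]). The graph Fourier transform is thus
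$$f\longmapsto\Big(\sqrt{d_\gamma/N}\;\hat f(\gamma)\,\mathbf U_\gamma\Big)_{\gamma\vdash n}. \tag{2}$$

*How expensive is the last multiplication?* It costs $N^{3/2+o(1)}$ operations classically and $N^{\omega/2+o(1)}$ with fast matrix multiplication. The recent bound $\omega\le 9/4$ [5] gives $N^{9/8+o(1)}$. (The preprint [6] claims $\omega=2$. We have not checked that claim and do not use it.) No bound on $\omega$ speeds up the product of $\mathbf U_\gamma$ with a single vector, or reduces the $N$ entries of the matrices $\mathbf U_\gamma$.

### 2.2 The Bethe Ansatz Approach

The element $L$ is the Hamiltonian of a Heisenberg chain with free ends. The nested Bethe ansatz [7, 8] produces candidate eigenvectors from the roots of certain equations. In general such candidates can vanish or be undefined, and it is not automatic that they span.

Mukhin, Tarasov and Varchenko resolved these problems for the Gaudin model and the periodic spin-$\frac12$ chain by replacing the equations with one Wronskian identity [9, 10]. Chernyak, Leurent and Volin treated periodic chains of every rank [11]. For free ends and two-row shapes, see [12].

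Sec. 3 adapts this circle of ideas. The nested sum is of the type in [7, 8], the degree count follows the strategy of [9], the degeneration in Lem. 3 is of the kind used in [13], and (12) is a fusion relation of the kind used in [14]. We give full proofs because our algorithm needs more than completeness. It needs eigenvectors that are *polynomials of degree at most $n^2$*, built one row at a time.

## 3 A Polynomial Eigenbasis for Ranked Data

Fix $\gamma=[\gamma_1,\dots,\gamma_\ell]\vdash n$. Put $d=d_\gamma$ and $\mu=[\gamma_2,\dots,\gamma_\ell]\vdash m$.

### 3.1 Preliminaries: Wronskians and Exchange Relations

For polynomials $f_1,\dots,f_k$, define the even polynomial
$$\operatorname{Wr}(f_1,\dots,f_k)(u)=\frac{\det[f_i(x_j)]}{\prod_{i<j}(x_i-x_j)},\qquad x_j=(u+k+1-2j)^2 .$$
For distinct monomials this is, up to sign, a Schur polynomial in the $x_j$. Let $n_r=\gamma_r+\ell-r$ and
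$$g_r(x)=x^{n_r}+\sum_{0\le j<n_r,\ j\notin\{n_1,\dots,n_\ell\}}a_{rj}x^j .$$
The differences $n_r-j$ are the hook lengths in row $r$. When the row is irrelevant, we call the variables $a_1,\dots,a_n$ and their hook lengths $h_1,\dots,h_n$. **We give $a_i$ degree $2h_i$**, and we give $u$ and the variables $z_i,t_j$ below degree 1.

**Definition 1.** Let $\kappa_\gamma$ be the value of the Schur polynomial $s_\gamma$ at $\ell$ ones. Put
$$Q_\gamma(u)=\kappa_\gamma^{-1}\operatorname{Wr}(g_1,\dots,g_\ell)=u^{2n}+\sum_{j=1}^n q_j(a)u^{2n-2j},\qquad \mathcal X_\gamma=\{a\in\mathbb C^n:Q_\gamma=u^{2n}\}.$$
The same objects for $\mu$ are built from $g_2,\dots,g_\ell$, and $Q_\emptyset=1$.

We also use the operator $\mathcal D_\gamma f=\operatorname{Wr}(f,g_1,\dots,g_\ell)$, for which
$$Q_\gamma=\kappa_\gamma^{-1}\mathcal D_\mu g_1. \tag{3}$$
Expanding the determinant along its first row gives
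$$\mathcal D_\gamma f(u)=\sum_{k=0}^{\ell}\frac{T_k(u)}{\delta_k(u)}f\big((u+\ell-2k)^2\big),\qquad \delta_k(u)=\prod_{j\ne k}\big((u+\ell-2k)^2-(u+\ell-2j)^2\big). \tag{4}$$
Each $T_k$ has leading term $\kappa_\gamma u^{2n}$, and $T_0(u)=\kappa_\gamma Q_\gamma(u-1)$.

The polynomial $\mathcal D_\gamma x^j$ has degree at most $2(n+j-\ell)$. If $j\notin\{n_r\}$, its coefficient of $u^{2(n+j-\ell)}$ is a nonzero integer. Hence
$$\mathcal D_\gamma g_r=0\quad(1\le r\le\ell) \tag{5}$$
is a triangular system that recovers $a$ from $T_0,\dots,T_\ell$.

**Lemma 1.** *The ring $\mathbb Q[a]$ is free over $\mathbb Q[q_1,\dots,q_n]$, with a homogeneous basis $p_1=1,p_2,\dots,p_d$ of average degree $\binom{n+1}2-\sum_ih_i$. If $q_j$ is given degree $2j$, expanding in this basis does not raise degrees.*

*Proof.* Let $W_r$ be the monic multiple of the ordinary Wronskian of $g_r,\dots,g_\ell$. The top homogeneous part of $Q_\gamma$ is $W_1(u^2)$.

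Suppose that $W_1=x^n$, and let $o_1>\dots>o_\ell$ be the orders of vanishing at $0$ that occur in the span of the $g_r$. Then $\sum o_r=n+\binom\ell2=\sum n_r$. By a dimension count, some nonzero combination of $g_r,\dots,g_\ell$ has order at least $o_r$, so $o_r\le n_r$. Thus $o_r=n_r$, the span contains every $x^{n_r}$, and $a=0$.

The top parts of the $q_j$ are therefore a homogeneous system of parameters. The polynomial ring is free over them, and the degrees of a homogeneous basis have generating function $\prod_j(1-y^{2j})/\prod_i(1-y^{2h_i})$. This gives the average degree and, by the hook formula, the rank. Induction on degree transfers the basis to the $q_j$ themselves. ∎

Let $\mathcal A_\gamma$ be the quotient of $\mathbb Q[a,z_1,\dots,z_n]$ by the relations $Q_\gamma(u)=\prod_i(u^2-z_i^2)$. The group $\mathbb B_n$ of signed permutations acts on $z$. It is generated by the $s_i$ and by $s_0:z_1\mapsto-z_1$, and $\mathbb Q[z]$ is graded free over its invariants.

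It follows that $\mathcal A_\gamma$ is free over $\mathbb Q[a]$, which is its ring of invariants. It is also free over $\mathbb Q[z]$ with basis $p_1,\dots,p_d$. Expansions in these bases do not raise degrees, so exact division by a polynomial in $z$ lowers degrees by the expected amount.

A function $Y(z)$ with values in an $\mathbb S_n$-module satisfies the *exchange relations* if
$$Y(s_0z)=Y(z),\qquad Y(s_iz)=R_i(z_{i+1}-z_i)Y(z),\qquad R_i(u)=\frac{2+us_i}{2+u}. \tag{6}$$
Call $z$ *regular* if no $z_i$ is an integer and $z_i\pm z_j\notin\{0,\pm2\}$ for $i\ne j$.

We have $R_i(u)R_i(-u)=1$ and $R_i(u)R_{i+1}(u+v)R_i(v)=R_{i+1}(v)R_i(u+v)R_{i+1}(u)$, and the $R_1(u)$ commute with each other. Hence (6) respects the Coxeter relations of $\mathbb B_n$. For regular $z$ it reads $Y(wz)=R_w(z)Y(z)$, with well-defined invertible operators $R_w(z)$. These are unitary when $z$ is purely imaginary.

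Finally, write $z'=(z_1,\dots,z_{n-1},-z_n)$ and
$$\Delta(z)=\prod_iz_i\prod_{i<j}(z_j^2-z_i^2),\quad \Theta(z)=\prod_{i<j}\big((z_j+2)^2-z_i^2\big),\quad \theta(z)=\prod_{i<n}\big((z_n+2)^2-z_i^2\big).$$
The polynomial $\Delta$ is alternating. The polynomial $\Theta$ is fixed by $s_0$, and $\Theta(s_iz)=\frac{2-u}{2+u}\Theta(z)$ for $u=z_{i+1}-z_i$. We use the same notation for $m$ variables.

### 3.2 Eigenvector Construction

Let $\iota:V_\mu\to V_\gamma$ add $\gamma_1$ to the entries of a tableau and put the row $1,\dots,\gamma_1$ on top. For $I=\{i_1<\dots<i_m\}$, let $\iota_I=\sigma_I\iota$, where $\sigma_I\in\mathbb S_n$ sends each $\gamma_1+j$ to $i_j$. By (1),
$$s_i\iota_I=\iota_Is_j\ \text{ if }(i,i+1)=(i_j,i_{j+1}),\qquad s_i\iota_I=\iota_{s_iI}\ \text{ otherwise}. \tag{7}$$

**Definition 2.** Put
$$\varphi_i(y)=\prod_{l}(y+z_l+1)\prod_{l<i}(y-z_l+1)\prod_{l>i}(y-z_l-1).$$
For regular $t\in\mathbb C^m$ and $\xi\in V_\mu$, let
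$$\mathcal B(z,t)\xi=\sum_I\iota_I\sum_{\tau\in\mathbb B_mt}C(\tau)\prod_{j=1}^m\varphi_{i_j}(\tau_j),\qquad C(wt)=\frac{R_w(t)\xi}{\Delta(wt)\Theta(wt)}. \tag{8}$$
Define $\Psi_\emptyset=1$ and $\Psi_\gamma(z,a)=\mathcal B(z,t)\Psi_\mu(t,a)$, where $\pm t_1,\dots,\pm t_m$ are the roots of $Q_\mu$.

**Lemma 2.** *As a function of $z$, the vector $\mathcal B(z,t)\xi$ satisfies (6).*

*Proof.* The function $C$ is odd in $\tau_1$. Write $(\tau_j,\tau_{j+1})=(\alpha,\beta)$, and let $C^\pm$ be the components of $C$ on which $s_j=\pm1$. The transformation rules for $\Delta$ and $\Theta$ give
$$(2+\beta-\alpha)C^+(\tau)+(2+\alpha-\beta)C^+(s_j\tau)=0,\qquad C^-(\tau)+C^-(s_j\tau)=0. \tag{9}$$

For $i>1$, $\varphi_i$ is even in $z_1$. Moreover, $\varphi_1(\tau_1)$ is $\tau_1+z_1+1$ times an even function of $\tau_1$ that does not involve $z_1$. The contribution of $z_1+1$ cancels because $C$ is odd. This proves the relation for $s_0$.

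For $s_i$, put $u=z_{i+1}-z_i$. There are three cases.

If $i,i+1\notin I$, the term is symmetric in $z_i,z_{i+1}$ and is fixed by $s_i$.

If $i=i_j$ and $i+1\notin I$, pair $I$ with $s_iI$. Up to a symmetric factor, their coefficients are $\alpha-z_{i+1}-1$ and $\alpha-z_i+1$. The required identities are
$$2(\alpha-z_{i+1}-1)+u(\alpha-z_i+1)=(2+u)(\alpha-z_i-1),$$
$$2(\alpha-z_i+1)+u(\alpha-z_{i+1}-1)=(2+u)(\alpha-z_{i+1}+1),$$
and both hold.

If $(i,i+1)=(i_j,i_{j+1})$, pair $\tau$ with $s_j\tau$. Up to a symmetric factor, they contribute
$$Z=C(\tau)(\alpha-z_{i+1}-1)(\beta-z_i+1)+C(s_j\tau)(\beta-z_{i+1}-1)(\alpha-z_i+1).$$
By (9), $Z^+$ is symmetric in $z_i,z_{i+1}$, and $Z^-=(\alpha-\beta)(2+u)C^-(\tau)$. Thus $Z(s_iz)=R_j(u)Z(z)$, and (7) finishes the proof. ∎

The next lemma provides a point at which nothing degenerates. Let $c_1\le\dots\le c_n$ be the word with $\gamma_r$ letters $r$. Given an ordering of the roots of $W_1$, define
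$$\Omega=\sum\ \prod_{y\to y'}\frac1{y-y'} .$$
The sum runs over the partitions of the roots of $W_1,\dots,W_\ell$ into $n$ chains, where chain $i$ starts at the $i$th root of $W_1$ and continues through one root of each of $W_2,\dots,W_{c_i}$. The product runs over the links of the chains.

**Lemma 3.** *There is a point $a^*$ at which every $W_r$ has simple nonzero roots, $W_r$ and $W_{r+1}$ are coprime, and $\Omega\neq0$ for some ordering.*

*Proof.* Start from $g_r=x^{\ell-r}$, where $\Omega=1$, and add the boxes of $\gamma$ row by row. To add a box to row $r$, add $\epsilon x^{n_r}$ to $g_r$, where $n_r$ is the new degree and $\epsilon$ is small. Renormalizing the basis does not change the $W_k$.

The old roots move by $o(1)$. For each $k\le r$, comparing leading coefficients shows that $W_k$ gains one root asymptotic to $-\beta_k/\epsilon$, where
$$\beta_k=\prod_{s\ge k,\ s\ne r}\frac{n_r-1-n_s}{n_r-n_s}.$$
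These numbers are nonzero, and $\beta_k\ne\beta_{k+1}$ for $k<r$. This preserves the conditions on the roots.

List the new root of $W_1$ last. Every link containing a new root contributes a factor of exact order $\epsilon$, and each of the $r-1$ new roots of $W_2,\dots,W_r$ has an incoming link. There are no further such links exactly when the last chain consists of the new roots. Hence the new $\Omega$ is asymptotic to a nonzero multiple of $\epsilon^{r-1}$ times the old one. ∎

Let $a^*(\rho)=(\rho^{2h_i}a_i^*)_i$. Along this curve, as $\rho\to\infty$, we have $\rho^{-2n}Q_\gamma(\rho u)\to W_1(u^2)$ and $\rho^{-2m}Q_\mu(\rho u)\to W_2(u^2)$. So the resultant of $Q_\gamma(u)$ and $Q_\mu(u+1)$ is a nonzero element of $\mathbb Q[a]$. Its factors $Q_\mu(1\pm z_i)$ are therefore not zero divisors in $\mathcal A_\gamma$.

**Proposition 1.** *The entries of $\Psi_\gamma$ lie in $\mathcal A_\gamma$ and have degree at most $D=n^2-\sum_r\gamma_r^2$. The vector $\Psi_\gamma$ satisfies (6) and, for every polynomial $f$,*
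$$Q_\mu(1+z_n)\Psi_\gamma(z')=Q_\mu(1-z_n)\Psi_\gamma(z), \tag{10}$$
$$\theta(z')\,\mathcal D_\gamma f(1+z_n)\,\Psi_\gamma(z)=\theta(z)\,\mathcal D_\gamma f(1-z_n)\,\Psi_\gamma(z'). \tag{11}$$

*Proof.* We use induction on $\ell$. If $\ell=1$, then $\Psi_\gamma=1$ and only Step 4 is needed.

Otherwise let $\mathcal R=\mathcal A_\gamma[t]/\big(Q_\mu(u)=\prod_j(u^2-t_j^2)\big)$. This ring is free over $\mathcal A_\gamma$, which is its ring of $\mathbb B_m$-invariants. It is also free over $\mathcal A_\mu$, and hence over $\mathbb Q[t]$, with the same control of degrees as above. In (8) we now have $C(\tau)=\Psi_\mu(\tau)/(\Delta(\tau)\Theta(\tau))$. By (3) and (11) for $\mu$,
$$Q_\gamma(\tau_m+1)C(\tau)\ \text{ is odd in }\tau_m. \tag{$*$}$$

*Step 1: there are no poles.* By freeness, it suffices to work locally at each linear factor of the denominators. The sum (8) is $\mathbb B_m$-invariant, so it cannot have a simple pole along a factor of $\Delta$.

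Now fix one term and a factor $\eta=\tau_k+2\pm\tau_j$ of $\Theta(\tau)$, with $j<k$. This factor is simple. Modulo $\eta$:

- $\varphi_{i_j}(\tau_j)$ is divisible by $\prod_{l>i_j}(\tau_k+1-z_l)$;
- $\varphi_{i_k}(\tau_k)$ is divisible by $\prod_l(\tau_k+1+z_l)\prod_{l\le i_j}(\tau_k+1-z_l)$.

Their product is thus a multiple of $Q_\gamma(\tau_k+1)$ modulo $\eta$. It remains to show that $\eta$ divides $Q_\gamma(\tau_k+1)\Psi_\mu(\tau)$.

Let $\tilde\tau$ be $\tau$ with $\tau_k$ moved to the end. Then $\eta$ divides $\theta(\tilde\tau)$ but not $\theta(\tilde\tau')$. By (11) for $\mu$, it divides $Q_\gamma(\tau_k+1)\Psi_\mu(\tilde\tau)$. Moving $\tau_k$ back by (6) introduces only denominators $2\pm(\tau_l-\tau_k)$ with $l>k$, and these are prime to $\eta$. So the term has no pole along $\eta$.

Thus $\Psi_\gamma$ has entries in $\mathcal R$, and by invariance in $\mathcal A_\gamma$. Lem. 2 gives (6).

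*Step 2: the degree.* Formula (8) raises degrees by at most $m(2n-1)-m^2-m(m-1)=2m(n-m)$. This is the difference between the values of $D$ for $\gamma$ and $\mu$.

*Step 3: proof of (10).* We show that $Q_\mu(1-z_n)\Psi_\gamma$ is even in $z_n$. A term with $n\notin I$ depends on $z_n$ only through the factor $\prod_j(\tau_j^2-(z_n+1)^2)=\pm Q_\mu(1+z_n)$, so it has this property.

If $i_m=n$, we use
$$\big(\tau_m^2-(1-z_n)^2\big)\varphi_n(\tau_m)=(\tau_m+z_n-1)\,Q_\gamma(\tau_m+1).$$
The remaining scalar factors combine into an even function of $z_n$ that does not involve $\tau_m$. By $(*)$, the contribution of $z_n-1$ cancels.

*Step 4: proof of (11).* The Desnanot–Jacobi identity gives
$$4\ell\kappa_\mu\, u\,Q_\mu(u)\,\mathcal D_\gamma f(u)=\kappa_\gamma\big[\mathcal D_\mu f(u+1)Q_\gamma(u-1)-\mathcal D_\mu f(u-1)Q_\gamma(u+1)\big].$$
Put $u=z_n+1$, and use $Q_\gamma(z_n)=0$ and $Q_\gamma(z_n+2)=4(z_n+1)\theta(z)$. We obtain
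$$Q_\mu(1+z_n)\,\mathcal D_\gamma f(1+z_n)=-\frac{\kappa_\gamma}{\ell\kappa_\mu}\,\theta(z)\,\mathcal D_\mu f(z_n).$$
Since $\mathcal D_\mu f$ is even, (10) now implies (11) multiplied by $Q_\mu(1+z_n)Q_\mu(1-z_n)$. That factor is not a zero divisor. ∎

**Lemma 4.** $\Psi_\gamma\neq0$.

*Proof.* Identify the vertices $\Pi_\gamma$ of the Schreier graph of [1] with the words that have $\gamma_r$ letters $r$. Let $\iota_I$ place a word in the letters $2,\dots,\ell$ at the positions $I$ and fill the other positions with 1s. These maps satisfy (7), which is all we have used. So the construction gives a vector $\tilde\Psi_\gamma$ in the permutation module, and Prop. 1 holds for it.

The homomorphism sending the increasing word to the row-reading tableau sends $\tilde\Psi_\gamma$ to $\Psi_\gamma$. Let $E_r$ change one letter $r+1$ to $r$, summed over positions. By Schur–Weyl duality, $\bigcap_r\ker E_r$ is the unique copy of $V_\gamma$ in the permutation module, and the homomorphism is injective there. It suffices to show that $\tilde\Psi_\gamma$ is nonzero and is killed by every $E_r$.

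Evaluate at $a^*(\rho)$ and let $\rho\to\infty$. In the rescaled variables, $\varphi_i(y)$ tends to $(y+z_i)W_1(y^2)/(y^2-z_i^2)$. Likewise, $\Delta(\tau)\Theta(\tau)$ tends to $\prod_j\tau_j$ times the discriminant of $W_2$. Summing over signs replaces each $(\tau_j+z_{i_j})/\tau_j$ by 2. By induction, the coefficient of the increasing word in $\rho^{-D}\tilde\Psi_\gamma$ tends to $\Omega$ times a nonzero constant that does not depend on the order or signs of the $z_i$. Hence $\tilde\Psi_\gamma\ne0$.

For $r\ge2$, $E_r\tilde\Psi_\gamma=0$ by induction. For $E_1$, fix the positions $y_1<\dots<y_{m-1}$ of the letters other than 1 in the output, and put $y_0=0$ and $y_m=n+1$. Let $\partial_j$ delete the $j$th letter of a word if it is 2 and kill the word otherwise, so that $\partial_{j+1}=\partial_js_j$. The corresponding component of $E_1\tilde\Psi_\gamma$ is
$$\sum_{j=1}^m\ \sum_{y_{j-1}<i<y_j}\ \sum_\tau\partial_jC(\tau)\,\varphi_i(\tau_j)\prod_{k<j}\varphi_{y_k}(\tau_k)\prod_{k>j}\varphi_{y_{k-1}}(\tau_k).$$
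Put $\Phi_i(y)=\prod_{l<i}((y+1)^2-z_l^2)\prod_{l\ge i}(y^2-(z_l+1)^2)$. Then $\Phi_i=(y-z_i-1)\varphi_i$ and $\Phi_{i+1}=(y-z_i+1)\varphi_i$. So $2\varphi_i=\Phi_{i+1}-\Phi_i$, and the sums over $i$ telescope.

The first boundary term vanishes because $\Phi_1(\tau_1)$ is even. The last vanishes by $(*)$, because $\Phi_{n+1}(\tau_m)=Q_\gamma(\tau_m+1)$. Up to a factor symmetric in $(\alpha,\beta)=(\tau_j,\tau_{j+1})$, the two boundary terms at $y_j$ give $\partial_j$ applied to
$$\big[(\alpha-z_{y_j}-1)-(\beta-z_{y_j}+1)s_j\big]C(\tau)=-(2+\beta-\alpha)C^+(\tau)+(\alpha+\beta-2z_{y_j})C^-(\tau).$$
By (9), this cancels against the term for $s_j\tau$. ∎

### 3.3 Completeness and Orthogonality

Let $z$ be regular and $\zeta\in\{\pm z_i\}$. Choose $w\in\mathbb B_n$ with $(wz)_n=\zeta$, define $w'$ by $w'z=(wz)'$, and put $J_\zeta=R_w(z)^{-1}R_{w'}(z)$.

Apply (11) at $wz$, with $f$ vanishing at all but one of the $\ell+2$ distinct numbers $(\zeta+1+\ell-2k)^2$, $0\le k\le\ell+1$. By (4) and the evenness of $\mathcal D_\gamma f$,
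$$T_k(\zeta+1)\,\Psi_\gamma=\frac{\delta_k(\zeta+1)\,\theta(wz)}{\delta_{k-1}(\zeta-1)\,\theta(w'z)}\;T_{k-1}(\zeta-1)\,J_\zeta\Psi_\gamma\qquad(1\le k\le\ell). \tag{12}$$
This holds in the *fiber algebra* at $z$, the $d$-dimensional algebra obtained from $\mathcal A_\gamma$ by specializing $z$. Since the leading term of $T_k$ is known, its $2n$ values $T_k(\zeta+1)$ determine it.

Write $\Psi_\gamma=\sum_kG_k(z)p_k$, and let $G$ be the $d\times d$ matrix with columns $G_k$. Each $G_k$ satisfies (6) and has degree at most $D-\deg p_k$. Let $d_-$ be the multiplicity of the eigenvalue $-1$ of a transposition on $V_\gamma$.

**Proposition 2.** *The determinant of $G$ is a nonzero constant times $\Theta^{d_-}$. Every $V_\gamma$-valued polynomial $Y$ satisfying (6) equals $\sum_ky_kG_k$, where each $y_k$ is a $\mathbb B_n$-invariant polynomial of degree at most $\deg Y+\deg p_k-D$.*

*Proof.* By Lem. 4, $\Psi_\gamma(z,a)\neq0$ at some point with $z$ regular. By (6), it is then nonzero at all points with the same $a$. The projections of $\operatorname{Spec}\mathcal A_\gamma$ to $a$ and to $z$ are both finite. So for generic $z$ there are $d$ distinct points $a$ above $z$, and $\Psi_\gamma$ and all $Q_\mu(1\pm z_i)$ are nonzero at each of them.

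Take such a $z$ that is regular and purely imaginary. By (10), each $\Psi_\gamma(z,a)$ is an eigenvector of the unitary operators $J_\zeta$, with eigenvalues $Q_\mu(1-\zeta)/Q_\mu(1+\zeta)$. These eigenvalues determine the $T_k$ by (12), and then $a$ by (5). The $d$ vectors are therefore orthogonal, and $\det G\ne0$.

For any $d$ polynomial solutions of (6), their determinant divided by $\Theta^{d_-}$ is $\mathbb B_n$-invariant. Its denominator divides powers of both $\Theta(z)$ and $\Theta(-z)$. These are coprime, so the quotient is a polynomial.

Let $\nu=\sum_r(r-1)\gamma_r$ and $\nu'=\sum_r\binom{\gamma_r}2$. We have $\sum h_i=\nu+\nu'+n$, and the normalized character of a transposition is $(\nu'-\nu)/\binom n2$. Lem. 1 then gives
$$\sum_k(D-\deg p_k)=d\Big(\tbinom n2+\nu-\nu'\Big)=n(n-1)d_-=\deg\Theta^{d_-}.$$
Hence $\det G/\Theta^{d_-}$ is constant. The last assertion follows from Cramer's rule and the same degree count. ∎

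When $\Theta(z)\ne0$, the entries of $\Psi_\gamma$ are thus a basis of the fiber algebra. For each $P\in\mathbb Q[a]$ there are a unique row vector $F_P(z)$ and a unique matrix $M_P(z)$ such that, in that algebra,
$$F_P(z)\Psi_\gamma=P,\qquad M_P(z)\Psi_\gamma=P\,\Psi_\gamma. \tag{13}$$
Both are rational in $z$, with poles only on $\Theta=0$. In particular they are defined at $z=0$. The matrices $M_P(z)$ represent the fiber algebra faithfully.

**Theorem 1.** *The equations $Q_\gamma=u^{2n}$ have exactly $d_\gamma$ solutions, all real and simple. The vectors $\Psi_\gamma(0,a)$, $a\in\mathcal X_\gamma$, form an orthogonal basis of $V_\gamma$ consisting of eigenvectors of $L$. The eigenvalue $\lambda$ at $a$ satisfies $\lambda Q_\mu(1)=2Q_\mu'(1)$.*

*Proof.* Take $z$ generic and imaginary, as in the last proof. If $a$ lies above $z$, so does $\bar a$. The eigenvalues of the $J_\zeta$ have modulus 1 and $\bar\zeta=-\zeta$, so they are the same at $a$ and at $\bar a$. Thus $a$ is real.

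It follows that every $M_P(z)$ is self-adjoint and commutes with $J=J_{z_n}$, taken with $w=1$. Also $M_{Q_\mu(1+z_n)}J=M_{Q_\mu(1-z_n)}$. By continuity, these statements hold for all imaginary $z$.

At $z=0$, the real fiber algebra is faithfully represented by commuting self-adjoint matrices, so it is isomorphic to $\mathbb R^d$. This proves the first assertion. Since $G(0)$ is invertible, the vectors $\Psi_\gamma(0,a)$ are nonzero. They are joint eigenvectors of the $M_P(0)$ with distinct joint eigenvalues, so they form an orthogonal basis.

At $z=(0,\dots,0,s)$ we have
$$J=R_{n-1}(s)\cdots R_1(s)R_1(s)\cdots R_{n-1}(s)=1-sL+O(s^2).$$
Letting $s\to0$ in the identities for $(1-J)/s$, we find that $L$ commutes with every $M_P(0)$ and that $M_{Q_\mu(1)}(0)L=2M_{Q_\mu'(1)}(0)$. ∎

**Example.** For $\gamma=[2,2]$ we have $g_1=x^3+a_{11}x+a_{10}$ and $g_2=x^2+a_{21}x+a_{20}$. The equations become
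$$a_{21}=2,\qquad a_{11}=3a_{20}+2,\qquad a_{10}=8a_{20}-2,\qquad 3a_{20}^2-30a_{20}+11=0 .$$
Thus $\lambda=16/(3+a_{20})=3\mp\sqrt3$. These are the frequencies $1.2679$ and $4.7321$ that appear in the analysis of a four-candidate election in [1].

From now on, $\mathbf U_\gamma$ is the orthogonal matrix whose columns are the normalized vectors of Thm. 1.

## 4 Almost-Linear Algorithms

*How does a polynomial eigenvector lead to a fast transform?* For a row vector $v$, the numbers $v\Psi_\gamma(0,a)$ are the values of one polynomial at $d$ points. The degree bound leaves room for only $2^{O(n)}d$ monomials. We compute their coefficients in Sec. 4.1, bound the precision needed in Sec. 4.2, and evaluate the polynomial in Sec. 4.3.

### 4.1 Converting a Vector to a Polynomial

**Lemma 5.** *Let $z$ and $t$ be regular. A row vector can be multiplied by $\sum_wR_w(z)$ or by $\mathcal B(z,t)$ in $2^{O(n)}d$ operations. If $P$ is a coefficient of $\mathcal D_\gamma x^j$, a vector can be multiplied by $M_P(z)$ in $\mathrm{poly}(n,j)\,d$ operations.*

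*Proof.* Fix $I$ in (8). The scalar weight of $\tau$ is a product over positions $k$ of factors that depend only on $\tau_k$ and on the set $\{\tau_j^2:j<k\}$.

For $A\subseteq\{1,\dots,m\}$, let $\Sigma_A$ be the correspondingly weighted sum of the $R_w$ over the signed orderings of $(t_i)_{i\in A}$. Sorting by the last entry $\pm t_i$ writes $\Sigma_A$ as a linear combination of $2|A|$ terms $\Sigma_{A\setminus i}R$. Here $R$ is the product of at most $2m$ factors $R_j$ that moves $\pm t_i$ to the end. There are at most $4^n$ pairs $(I,A)$, and each factor $R_j$ costs $O(d)$ by (1). The sum $\sum_wR_w(z)$ is handled in the same way, with all weights equal to 1.

By uniqueness in (13), relation (12) is a recursion for the matrices $M_{T_k(u)}$. Its first step shows that $J_\zeta$ is a multiple of $M_{T_1(\zeta+1)}$, so all the matrices involved commute. Each step takes $2n$ applications of the $J_\zeta$ and one interpolation in $u$. By (4), the coefficients of $\mathcal D_\gamma x^j$ are fixed rational linear combinations of those of the $T_k$. ∎

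**Theorem 2.** *There is a linear map $v\mapsto P_v$, from row vectors to polynomials in $a$ of degree at most $n^2$, such that*
$$P_v(a)=v\,\Psi_\gamma(0,a)\qquad(a\in\mathcal X_\gamma).$$
*The coefficients of $P_v$ are computed by a linear circuit of size $2^{O(n)}d_\gamma$ and depth $2^{O(n)}$. Its constants are rational, with numerators and a common denominator of $2^{O(n)}$ bits.*

*Proof.* Put $P_v=|\mathbb B_n|^{-1}\sum_wv\Psi_\gamma(wz)$. This is invariant, so it is a polynomial in $a$ of degree at most $D$, and it has the required values. For regular $z$,
$$F_{P_v}(z)=|\mathbb B_n|^{-1}\,v\sum_wR_w(z),$$
which Lem. 5 computes. We show how to recover any $P$ of degree at most $n^2$ from $2^{O(n)}$ values of $F_P$.

*Counting monomials.* Comparing unit cubes with a simplex shows that $k$ variables of degrees $2h_1,\dots,2h_k$ have at most
$$\frac{(K+\sum h_i)^k}{k!\,\prod h_i} \tag{14}$$
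monomials of degree at most $2K$. We also use $y^k/k!^2\le e^{2\sqrt y}$.

For $k\le n$, it follows that the $\mathbb B_k$-invariant polynomials of degree at most $3n^2$ form a space of dimension at most $(5n^2/2)^k/k!^2\le e^{4n}$. Consider the grid $z_i\in\{10n^2i+j+\frac12:1\le j\le6n^2\}$, whose points are regular. A nonzero polynomial in this space vanishes on at most half of the grid. We can therefore choose an interpolation set $\mathcal Z_k$ for the space, with at most $e^{4n}$ points, inside the grid.

*Removing one row.* Write $P=\sum_\alpha\mathbf a^\alpha P_\alpha$, where $\mathbf a$ denotes the variables of the first row and $P_\alpha$ involves only those of $\mu$. From the vectors $F_P(z)$, $z\in\mathcal Z_n$, we compute the vectors $F_{P_\alpha}(t)$ of shape $\mu$ for $t\in\mathcal Z_m$.

By Lem. 2 and Prop. 2, $\mathcal B(z,t)=G(z)Y(z,t)$, where $Y$ is an invariant polynomial in $z$ whose coefficients are rational in $t$ and defined at regular $t$. Write $P=\sum_kc_kp_k$, with $c_k$ invariant in $z$. Then $F_P=(c_1,\dots,c_d)G^{-1}$, so
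$$H=F_P(z)\mathcal B(z,t)=(c_1,\dots,c_d)\,Y$$
is an invariant polynomial in $z$. By Lem. 1 and Prop. 2, its degree is at most $\deg P+m(2n-1)-D\le3n^2$. For each $t\in\mathcal Z_m$, we compute $H$ on $\mathcal Z_n$ by Lem. 5 and interpolate. This gives $H=\sum_\beta H_\beta\,q^\beta$, as a polynomial in the coefficients $q_j$ of $\prod_i(u^2-z_i^2)$.

Next, $G\,(p_k)_k=\Psi_\gamma=GY\Psi_\mu$. Since $\mathcal R$ is free over $\mathbb Q[z]$, we may cancel $G$ before specializing $t$. Hence
$$P=\sum_\beta H_\beta\,q(a)^\beta\,\Psi_\mu$$
as polynomials in $\mathbf a$ over the fiber algebra of $\mu$ at $t$.

By (3), each $q_j(a)$ is affine-linear in $\mathbf a$, and its coefficients are coefficients of the polynomials $\kappa_\gamma^{-1}\mathcal D_\mu x^i$. Replace these by their matrices (13) for the shape $\mu$. This gives a matrix $\mathbf q_j$, affine-linear in $\mathbf a$, with $\mathbf q_j\Psi_\mu=q_j\Psi_\mu$. Uniqueness in (13) yields
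$$\sum_\alpha\mathbf a^\alpha F_{P_\alpha}(t)=\sum_\beta H_\beta\,\mathbf q_1^{\beta_1}\cdots\mathbf q_n^{\beta_n}. \tag{15}$$
The right side takes $2^{O(n)}$ multiplications of a vector-valued polynomial by some $\mathbf q_j$, and Lem. 5 performs these.

*Iterating.* Apply the same step to every $P_\alpha$, and continue through the rows, keeping the original $n$ in the degree bounds. Monomials in the removed variables whose total degree exceeds $n^2$ are discarded as they arise. They do not occur in $P$, and later multiplications cannot lower their degree. At the empty shape, the vectors $F$ are the coefficients of $P$.

Suppose that the removed rows contain $k$ boxes, with hook lengths $h_1,\dots,h_k$, and leave the shape $\gamma'$. The hook formula gives $d_{\gamma'}\le d_\gamma\prod_{i\le k}h_i/k!$. By (14), the number of monomials in the removed variables, multiplied by $d_{\gamma'}$, is at most
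$$d_\gamma\,\frac{(3n^2/2)^k}{k!^2}\le e^{3n}d_\gamma .$$
So each of the at most $n$ stages costs $2^{O(n)}d_\gamma$ operations. The exponential factors do not accumulate from one stage to the next.

Each stage has depth $2^{O(n)}$ and uses $2^{O(n)}$ distinct constants. The entries of the inverse interpolation matrices have $2^{O(n)}$ bits by Cramer's rule, and the other constants have $\mathrm{poly}(n)$ bits. ∎

### 4.2 Numerical Precision

**Lemma 6.**

*(a) There is a positive integer $K\le2^{\mathrm{poly}(n)}$ such that each $KM_{a_i}(0)$ is an integer matrix with entries of $\mathrm{poly}(n)$ bits. It can be applied to a vector of $\mathrm{poly}(n)$-bit integers in $d\,\mathrm{poly}(n)$ bit operations. In particular, $|a_i|\le2^{\mathrm{poly}(n)}$ on $\mathcal X_\gamma$.*

*(b) For $a\in\mathcal X_\gamma$ we have $\|\Psi_\gamma(0,a)\|\ge2^{-2^{O(n)}}$.*

*Proof.* (a) Put $z=\epsilon\cdot(1,2,\dots,n)$. The recursion (12), followed by the triangular system (5), computes $M_{a_i}(z)$ in $\mathrm{poly}(n)$ steps. Each step is an application of some $s_j$ or a linear combination. Clearing denominators writes the result as $A(\epsilon)/\delta(\epsilon)$, where $\delta$ and the entries of $A$ are integer polynomials of degree and bit size $\mathrm{poly}(n)$.

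This quotient has no pole at $0$. So its value there is $A_k/\delta_k$, where $\delta_k\epsilon^k$ is the lowest term of $\delta$. Running the same steps on a vector applies $A_k$. The coordinates of the points of $\mathcal X_\gamma$ are eigenvalues of the $M_{a_i}(0)$, which gives the last claim.

(b) For a coordinate row vector $v$ and a monomial $z^\alpha$ of degree $n^2-D$, put
$$c=\sum_{w\in\mathbb B_n}\frac{(wz)^\alpha\,v\Psi_\gamma(wz)}{\Delta(wz)} .$$
This is an invariant element of $\mathcal A_\gamma$ of degree at most 0, so it is a rational number. Let $G_k^{\rm top}$ be the part of $G_k$ of degree $D-\deg p_k$. Only $G_1^{\rm top}$ contributes to $c$.

We claim that $c\ne0$ for some $v$ and $\alpha$. Otherwise, Poincaré duality for the coinvariant algebra of $\mathbb B_n$ [15] puts the entries of $G_1^{\rm top}$ in the ideal generated by the invariants of positive degree.

By (6), the $G_k^{\rm top}$ are equivariant: $Y(s_iz)=s_iY(z)$ and $Y(s_0z)=Y(z)$. Averaging therefore writes $G_1^{\rm top}$ as a combination, with invariant coefficients, of equivariant polynomials of lower degree. The determinant of any $d$ equivariant polynomials is divisible by $\prod_{i<j}(z_j^2-z_i^2)^{d_-}$, because on $z_i=\pm z_j$ all their values are fixed by the transposition $(i\,j)$. Comparing degrees gives $\det(G_1^{\rm top},\dots,G_d^{\rm top})=0$, which contradicts Prop. 2.

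For such a nonzero $c$,
$$F_c(z)=\sum_w\frac{(wz)^\alpha}{\Delta(wz)}\,vR_w(z).$$
The values of $F_c$ on $\mathcal Z_n$ have a common denominator of $2^{O(n)}$ bits. The procedure of Thm. 2 recovers $c$ from them, so the denominator of $c$ has $2^{O(n)}$ bits, and $|c|\ge2^{-2^{O(n)}}$. The argument in (a) shows that $\|F_c(0)\|\le2^{\mathrm{poly}(n)}$. The bound now follows from $F_c(0)\Psi_\gamma(0,a)=c$. ∎

### 4.3 Evaluation at the Spectral Points

The next lemma uses the Chinese remaindering method of Kedlaya and Umans [16], in the prime-power form due to Bhargava, Ghosh, Guo, Kumar and Umans [17]. A transposed version also appears in [18]. We include the short proof for our weighted set of monomials.

**Lemma 7.** *Take $d$ points whose coordinates are dyadic rationals of $\beta\le N^{O(1)}$ bits. Let $\mathbf A$ be the matrix of the values at these points of all monomials in $a$ of degree at most $n^2$. Then $\mathbf A$ and $\mathbf A^\top$ can be applied exactly to vectors of $\beta$-bit integers in $\beta dN^{o(1)}$ bit operations.*

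*Proof.* Let $B=\lceil\exp\sqrt{\log n}\,\rceil$. Let $k_i$ be the least positive integer with $B^{k_i}\ge n/h_i$, and put $k=\sum_ik_i$. Then
$$k=O(n\sqrt{\log n}),\qquad d\le B^k\le(eB)^nd .$$
Divide the exponent of each $a_i$ by $B^{k_i}$. The quotients sum to at most $n/2$, so there are at most $4^n$ possibilities for them. Write the remainders in base $B$, and treat the powers $a_i^{B^j}$, $j<k_i$, as new variables.

Up to diagonal scalings, the problem reduces to $4^n$ multiplications by
$$\mathbf V=[\mathbf x^\alpha]_{\mathbf x,\ \alpha\in\{0,\dots,B-1\}^k}$$
or its transpose, where $\mathbf x$ runs over $d$ points of $\mathbb Z^k$. All integers involved are bounded by $r_0=2^{\beta\,\mathrm{poly}(n)}$.

For $r\ge B$, let $\mathsf C(r)$ be the cost of one such multiplication when the points are bounded by $r$ and the vector entries by $r^k$. The outputs are bounded by $r^{(B+1)k}$. By Chebyshev's estimate, they are determined by their residues modulo $p^k$ for the primes $p\le r'=O(B\log r)$.

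Let $\bar{\mathbf x}\in\{0,\dots,p-1\}^k$ be the residue of $\mathbf x$, and let $\bar{\mathbf V}$ be the matrix for these points. Taylor's formula gives
$$\mathbf V\equiv\sum_{|e|<k}\operatorname{diag}\big((\mathbf x-\bar{\mathbf x})^e\big)\,\bar{\mathbf V}\,\mathbf H_e\pmod{p^k}.$$
Here $\mathbf H_e$ is the matrix of $\partial^e/e!$, which has at most one nonzero entry in each row and column. The sum has at most $4^k$ terms, and it can be transposed. With fast Chinese remaindering,
$$\mathsf C(r)\le r'\,4^k\big(\mathsf C(r')+B^k\,\mathrm{poly}(n)\big).$$

Three rounds give $r_1=\beta\,\mathrm{poly}(n)$, $r_2=\mathrm{poly}(n)$ and $r_3=O(B\log n)$. At that point $\mathbf V$ consists of rows of the $k$th Kronecker power of a $(2r_3+1)\times B$ matrix, so $\mathsf C(r_3)\le(2r_3+1)^k\,\mathrm{poly}(n)$. The total cost is
$$\beta\,B^k\,O(\log n)^k=\beta d\,\exp O\big(n\sqrt{\log n}\,\log\log n\big)=\beta dN^{o(1)}.\qquad∎$$

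### 4.4 The Fast Transform

**Theorem 3.** *Let $1\le b\le N$. There is a table of $bN^{1/2+o(1)}$ bits, depending only on $n$ and $b$, with which a deterministic algorithm performs each of the following tasks on inputs of norm at most 1, with error at most $2^{-b}$ in Euclidean norm.*

1. *It multiplies a vector by $\mathbf U_\gamma$ or $\mathbf U_\gamma^\top$ in $b\,d_\gamma N^{o(1)}$ bit operations.*
2. *It computes the graph Fourier transform (2) on $\mathbb P_n$, or its inverse, in $bN^{1+o(1)}$ bit operations.*
3. *It computes all analysis coefficients of the tight frame of [1, Thm. 1], built from the eigenvectors of Thm. 1, in $bN^{o(1)}$ bit operations per coefficient.*

*Proof.* Thm. 2 gives the factorization
$$\mathbf U_\gamma^\top=\operatorname{diag}\big(\|\Psi_\gamma(0,a)\|^{-1}\big)\;\mathbf A\;\mathbf P\;\operatorname{diag}\big(\|\mathbf e_S\|\big), \tag{16}$$
where $\mathbf P$ is the matrix of $v\mapsto P_v$ and $\mathbf A$ evaluates monomials on $\mathcal X_\gamma$. By Thm. 2 and Lem. 6, all four factors have norm at most $2^{2^{O(n)}}$, as do the derivatives of $\mathbf A$ with respect to the points. It therefore suffices to round the input, the points and the diagonal factors to $b+2^{O(n)}$ bits.

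The table holds these rounded points and factors, the eigenvalues, and the interpolation data. Its size follows from $\sum_\gamma d_\gamma\le N^{1/2+o(1)}$.

The circuit for $\mathbf P$, run backwards for $\mathbf P^\top$, is executed exactly on numbers of $b+2^{O(n)}$ bits. Lem. 7 handles $\mathbf A$ and $\mathbf A^\top$. This proves part 1.

For part 2, run the group FFT with $b+\mathrm{poly}(n)$ bits. Then apply part 1, with the same precision, to each row of each $\hat f(\gamma)$. Since $\sum_\gamma d_\gamma^2=N$, the bound follows. The inverse transform is the transpose.

For part 3, let $\mathbf v$ be an eigenvector, viewed as a function on $\Pi_\gamma$. The atom of [1] indexed by $\mathbf v$ and $\pi\in\Pi_\gamma$ is $\sigma\mapsto\sqrt{d_\gamma/N}\,\mathbf v(\sigma^{-1}\pi)$. Its coefficient is the value at $\pi$ of $\sqrt{d_\gamma/N}\,\hat f(\gamma)\mathbf v$, and part 2 provides this vector in Young's basis.

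Up to the factor $\sqrt{d_\gamma/|\Pi_\gamma|}$, its values on $\Pi_\gamma$ are obtained by applying the adjoints of the normalized maps $\iota_I$, one row at a time. Since $d_{\gamma'}\le|\Pi_{\gamma'}|$ for every remaining shape $\gamma'$, each stage holds at most $|\Pi_\gamma|$ numbers. The cost is $2^{O(n)}|\Pi_\gamma|$ arithmetic operations for $|\Pi_\gamma|$ coefficients. ∎

### 4.5 Computation of the Table

We use three standard algorithms.

- *Wiedemann's method* [19]. Let $A$ be a $d\times d$ matrix over $\mathbb F_p$ with squarefree characteristic polynomial $\chi$, and let $A'$ commute with $A$. For random $v,\xi$, with probability $1-O(d/p)$, the first $2d$ terms of $vA^k\xi$ and $vA^kA'\xi$ determine $\chi$ and the polynomial $\psi$ with $A'=\psi(A)$, in $O(d^2)$ further operations.
- *Newton lifting* [20, Sec. 4]. Let $\chi$ be monic and squarefree modulo $p$. Suppose that $\psi$ solves $n$ equations in $n$ unknowns over $\mathbb F_p[x]/(\chi)$, with invertible Jacobian, and that a given linear form takes the value $x$ at $\psi$. Then $(\chi,\psi)$ lifts uniquely modulo $p^k$. Computing the lift takes $O(\log k)$ evaluations of the equations and their Jacobian, and $\mathrm{poly}(n)\log k$ further ring operations.
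- *Root finding* [21]. If a polynomial of degree $d$ has all its roots in the unit disk, they can be approximated within $2^{-\beta}$ in $d^2\beta\,\mathrm{polylog}(d\beta)$ bit operations.

**Theorem 4.** *A randomized algorithm computes the table of Thm. 3, including all Laplacian eigenvalues of $\mathbb P_n$ to $b$ bits, in $bN^{1+o(1)}$ bit operations. It succeeds with probability $1-o(1)$.*

*Proof.* The sets $\mathcal Z_k$ are found by sampling from the grid, since each sample raises the rank with probability at least $\frac12$ until the rank is full.

Now fix $\gamma$. The vectors $\Psi_\gamma(0,a)$ are orthogonal, they obey Lem. 6(b), and their entries are the polynomials $P_v$, whose coefficients are at most $2^{2^{O(n)}}$. With Lem. 6(a), this shows that distinct points of $\mathcal X_\gamma$ are at least $2^{-2^{O(n)}}$ apart.

Choose a linear form $\phi_0$ with random coefficients in $\{1,\dots,N^3\}$. Except with probability $d^2/N^3$, its values on $\mathcal X_\gamma$ are also $2^{-2^{O(n)}}$ apart. For a suitable integer $\Lambda=2^{2^{O(n)}}$, the forms $\phi_i=\Lambda\phi_0+a_i$ then order $\mathcal X_\gamma$ in the same way as $\phi_0$. So it suffices to compute the sorted values of each $\phi\in\{\phi_0,\dots,\phi_n\}$.

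Up to the factor $K$, these values are the roots of the characteristic polynomial $\chi$ of the integer matrix $KM_\phi(0)$. The coefficients of $\chi$ have $2^{O(n)}d$ bits. Its discriminant and the product over $\mathcal X_\gamma$ of the Jacobian of $(q_1,\dots,q_n)$ are nonzero rationals of $N^{O(1)}$ bits. A random prime $p$ with a sufficiently large multiple of $\log N$ bits is prime to both of them, to $K$ and to $\kappa_\gamma$, except with probability $O(1/N)$.

Wiedemann's method and Lem. 6(a) give $\chi$ modulo $p$, and express each $M_{a_i}(0)$ as a polynomial in $KM_\phi(0)$, in $d^2\,\mathrm{poly}(n)$ bit operations. These polynomials solve the equations $q_j=0$ modulo $(p,\chi)$. Each $q_j$ has at most $4^n$ terms. Newton lifting to $2^{O(n)}d$ digits therefore recovers $\chi$ over $\mathbb Z$ in $2^{O(n)}d^2$ bit operations. After rescaling, root finding gives the points to $b+2^{O(n)}$ bits at cost $b\,2^{O(n)}d^2$.

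Finally, $\Psi_\gamma(0,a)$ is $\mathbf P^\top$ applied to the vector of monomials at $a$. This gives its norm and its Rayleigh quotient in $b\,2^{O(n)}d$ bit operations per point. Summing over $a$ and $\gamma$ completes the proof. ∎

## 5 Related Work, Revisited

*Where does the saving come from?* The ordinary discrete Fourier transform evaluates a polynomial at the roots of unity. Formula (16) gives each block of the permutahedron the same description, with $\mathcal X_\gamma$ in place of the roots of unity. For every shape with $d_\gamma=N^{\Omega(1)}$, the cost per vector drops from $d_\gamma^2$ to $d_\gamma^{1+o(1)}$. The stored spectral data shrink from $N$ numbers to $N^{1/2+o(1)}$.

*What changes for the frames of [1]?* Their construction requires a choice of basis whenever an eigenvalue repeats within a shape, and Thm. 1 makes that choice explicit. Their analysis algorithm makes a pass through all $N$ tallies for every set partition, whereas Thm. 3 spends $N^{o(1)}$ time per output. With the inverse transform, one can also apply any bounded spectral filter specified by its values at the eigenvalues, however sharp its cutoff.

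## 6 Limitations and Future Directions

**Smaller overhead.** The results are asymptotic. The factor $N^{o(1)}$ is $\exp O(n\sqrt{\log n}\log\log n)$, and we make no claim of a speedup at sizes such as $n=10$. We do not know whether $N\,\mathrm{poly}(n)$ operations suffice, as they do for the group FFT. Lem. 7 also uses integer arithmetic in an essential way, so the existence of a linear circuit of size $N^{1+o(1)}$ for (2) is not settled here.

**Partial rankings.** For shapes with a long first row or a bounded number of rows, the overhead exceeds $d_\gamma$. A version of Thm. 2 whose overhead depends mainly on $n-\gamma_1$ would be useful for ballots that rank only a few of the candidates.
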